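\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\backslash}

\title[Rates of Minimal Inefficient Access Structures]{Information Rates of Minimal Inefficient Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For large $n$, the access structure on a king and $n$ pawns has information rate close to $\frac12$, although each of its proper minors has rate $1$. We ask how far the rate of an access structure can fall below the rates of all the structures obtained from it by removing one participant. If participants are only deleted, there is no limit: for every $\eps>0$ we construct an access structure of rate less than $\eps$ in which deleting any one participant leaves rate greater than $\frac12-\eps$. If both deletions and contractions are considered, a decomposition argument shows that less than a factor of two is lost. We prove that the factor two is best possible even among access structures of arbitrarily small rate. For every integer $t\geq3$ there are self-dual access structures with rate arbitrarily close to $\frac1{2t}$, all of whose proper minors have rate at least $\frac1{t+2}$.
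\end{abstract}

\maketitle

\section{Background and Motivation}

We use the terminology of Metcalf-Burton \cite{MB} and of Mart\'i-Farr\'e and Padr\'o \cite{MP}. An {\it access structure} on a finite set $Q$ of participants is a family $\Gamma$ of subsets of $Q$ that is closed under taking supersets. Its members are the {\it qualified} sets. A {\it (perfect) secret sharing scheme} for $\Gamma$ consists of finite-valued random variables, a secret $S$ with $H(S)>0$ and a share for each participant, such that
\begin{itemize}
\item $H(S|A)=0$ for every $A\in\Gamma$, and
\item $H(S|A)=H(S)$ for every other $A\subseteq Q$.
\end{itemize}
Here $H$ is Shannon entropy, and participants are identified with their shares. The {\it information rate} of the scheme is $H(S)/\max_{x\in Q}H(x)$, and $\rho(\Gamma)$ denotes the supremum of the rates of all schemes for $\Gamma$. We allow participants who belong to no minimal qualified set. The two {\it trivial} structures, in which all sets or no sets are qualified, are assigned rate $1$. No access structure has rate greater than $1$.

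A participant $x$ can be removed in two ways. {\it Deletion} describes what happens when $x$ leaves, and {\it contraction} what happens when the share of $x$ becomes public:
\begin{align*}
\Gamma\del x&=\{A\subseteq Q-\{x\} : A\in\Gamma\},\\
\Gamma/x&=\{A\subseteq Q-\{x\} : A\cup\{x\}\in\Gamma\}.
\end{align*}
A {\it proper minor} is the result of one or more of these operations. The {\it dual} of $\Gamma$ is $\Gamma^*=\{A\subseteq Q: Q-A\notin\Gamma\}$. It satisfies $\Gamma^{**}=\Gamma$ and $\Gamma^*\del x=(\Gamma/x)^*$.

Seymour's list \cite{Seymour} of the minor-minimal access structures that are not matroid-related contains one infinite family, the {\it king and $n$ pawns} structures $\Gamma_n$, $n\geq3$. The minimal qualified sets of $\Gamma_n$ are the pairs $\{k,p_i\}$ and the set $\{p_1,\dots,p_n\}$. Metcalf-Burton \cite{MB} proved that $\rho(\Gamma_n)=\frac{n-1}{2n-3}$. Every proper minor of $\Gamma_n$ has rate $1$. Thus removing one participant, no matter which one and no matter how, nearly doubles the rate when $n$ is large.

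This suggests asking how much inefficiency can depend on the presence of every single participant. For $0<r\leq1$, call $\Gamma$ {\it minor-minimal for $r$} if $\rho(\Gamma)<r$ while all its proper minors have rate at least $r$. Call it {\it deletion-minimal for $r$} if $\rho(\Gamma)<r$ while $\rho(\Gamma\del x)\geq r$ for all $x$. How far below $r$ can the rate of such a structure be?

The result on $\Gamma_n$ has been extended to certain bipartite structures by Farr\`as, Metcalf-Burton, Padr\'o and V\'azquez \cite{FMPV}, and to two classes of one-element extensions of matroid ports by Huang and Chen \cite{HC}. The exact rates in these extensions all exceed $\frac12$. Access structures of arbitrarily small rate are well known \cite{Csirmaz,CMP,Williamson}, and each of them contains minimal ones, but passing to a minimal substructure gives no control over how far its rate lies below $r$. Farr\`as, Ribes-Gonz\'alez and Ricci \cite{FRR} studied a different kind of small change, and showed that adding or removing one qualified set changes $1/\rho$ by at most one.

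The closest earlier examples are the graphs of large girth and arbitrarily small rate found by Csirmaz and Ligeti \cite{CL}. Trees have rate greater than $\frac12$ (see \cite{CT}), so these structures are efficient on every set of participants smaller than the girth. However, deleting one vertex from a graph removes only a star, and so changes $1/\rho$ by at most one. We know of no earlier access structure whose rate is more than doubled by every single deletion.

In this paper we show that the two notions of minimality behave very differently. For every $r<\frac12$, the deletion-minimal structures have rates arbitrarily close to $0$. The minor-minimal structures always have rate greater than $r/2$, and the infimum of their rates is $r/2+O(r^2)$ as $r\to0$. Both families of examples come from one explicit construction.

\section{Results}

Our first main result concerns deletion alone.

\begin{thm}\label{deletion}
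For every integer $t\geq3$ and every $\eps>0$ there is an access structure $\Delta$ such that
\begin{equation*}
\frac1t\leq\rho(\Delta)<\frac1t+\eps
\end{equation*}
and $\rho(\Delta\del x)>\frac12-\eps$ for every participant $x$. The same statement holds with contraction in place of deletion.
\end{thm}

Standard decomposition techniques show that this cannot happen for both operations at once.

\begin{thm}\label{general}
Let $\Gamma$ be a nontrivial access structure on $N$ participants and let $0<r\leq1$. If $\rho(\Gamma\del x)\geq r$ and $\rho(\Gamma/x)\geq r$ for every participant $x$, then
\begin{equation*}
\rho(\Gamma)\geq\frac{Nr}{2N-2+r}>\frac r2.
\end{equation*}
\end{thm}

For $r=1$ and $N=n+1$, the rate of $\Gamma_n$ exceeds this bound by only $2/((2n+1)(2n-3))$. Our second main result is that the bound is also nearly attained for small $r$.

\begin{thm}\label{minor}
For every integer $t\geq3$ and every $\eps>0$ there is a self-dual access structure $\Omega$ such that
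\begin{equation*}
\frac1{2t}\leq\rho(\Omega)<\frac1{2t}+\eps
\end{equation*}
and every proper minor of $\Omega$ has rate at least $\frac1{t+2}$.
\end{thm}

For $r\leq\frac16$ we may take $t=\lfloor1/r\rfloor-2$. It follows that the infimum of the rates of the structures that are minor-minimal for $r$ lies between $\frac r2$ and $\frac r{2-6r}$.

We first define the structures. We then bound their rates from above by entropy inequalities, and bound their rates and those of their minors from below by constructing linear schemes.

\medskip

Fix integers $t\geq3$ and $m\geq2$ and a prime $q$, and let $F=\mathbb Z_q$. Eventually $q$ will be much larger than $t$ and $m$. The {\it pawns} are the lower triangular $t\times t$ matrices over $F$. They form a vector space $P$ of dimension $D=t(t+1)/2$, and we put $n=|P|=q^D$. For a pawn $p$ and $1\leq i\leq t$, let $u_i(p)$ be the matrix whose $i$th row is
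\begin{equation*}
(p_{11},p_{22},\dots,p_{i-1,i-1},1,0,\dots,0)
\end{equation*}
and whose other rows are zero. Define $Y_0(p)=\{p\}$ and
\begin{equation*}
L_i(p)=p+Fu_i(p),\qquad Y_i(p)=p+Fu_1(p)+\dots+Fu_i(p).
\end{equation*}
We call $L_i(p)$ a {\it line of level $i$}, and use the word line only for these sets.

A pawn $p'\in L_i(p)$ has the same first $i-1$ diagonal entries as $p$, so $u_j(p')=u_j(p)$ for all $j\leq i$. Hence the lines of level $i$ partition $P$ into sets of size $q$, and the affine subspace $Y_i(p)$ depends only on the line $L=L_i(p)$. We denote it by $Y(L)$, and put
\begin{equation*}
X(L)=Y(L)-L.
\end{equation*}

For each line $L$ we introduce a {\it council} $K_L$ of $m$ new participants, called {\it councillors}. Different councils are disjoint. The access structure $\Lambda$ has the pawns and councillors as its participants, and a set is qualified exactly when
\begin{itemize}
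\item it meets two different councils, or
\item for some line $L$, it contains $K_L$ and a pawn outside $X(L)$.
\end{itemize}
The structure $\Delta$ of Theorem \ref{deletion} will be $\Lambda^*$.

The complement of a set in $\Lambda^*$ meets at most one council. Since there are at least three councils, $\Lambda^*\subseteq\Lambda$. We may therefore add a {\it king} $k$ and define an access structure
\begin{equation*}
\Omega=\Lambda^*\cup\{A\cup\{k\}:A\in\Lambda\}.
\end{equation*}
By the definition of the dual, exactly one of any two complementary sets belongs to $\Omega$, so $\Omega^*=\Omega$. Also $\Omega/k=\Lambda$ and $\Omega\del k=\Lambda^*$. The same recipe produces $\Gamma_n$ from the structure in which any one of $n$ pawns is qualified.

We need two properties of the lines. The first will force large shares for $\Lambda$, and the second will allow small shares once a pawn $z$ is contracted.

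\begin{la}\label{geometry}
{\rm(a)} If $L$ has level $i$ and $p\in L$, then $Y_{i-1}(p)-\{p\}\subseteq X(L)$.

{\rm(b)} For every pawn $z$ there are sets $R_1,\dots,R_t\subseteq P$ with the following property. Every line $L$ of level $i$ with $z\in X(L)$ contains a pawn $p_L$ such that
\begin{equation*}
X(L)=Y(L)-(R_i\cup\{p_L\}).
\end{equation*}
\end{la}

\begin{proof}
We have $Y_{i-1}(p)\subseteq Y(L)$. All members of $Y_{i-1}(p)$ have the same $i$th row as $p$, and no member of $L-\{p\}$ does. This proves (a).

For (b), let $R_i$ be the set of pawns $p$ for which the $i$th row of $p-z$ is a nonzero multiple of the $i$th row of $u_i(p)$. Since $z\in Y(L)$, some $p_L\in L$ has the same $i$th row as $z$. Write an arbitrary $p\in Y(L)$ as
\begin{equation*}
p=p_L+\lambda_1u_1(p_L)+\dots+\lambda_iu_i(p_L).
\end{equation*}
The $i$th row of $p-z$ is that of $\lambda_iu_i(p_L)$. Both $u_i(p)$ and $u_i(p_L)$ have a $1$ in position $(i,i)$, so $p\in R_i$ if and only if $\lambda_i\neq0$ and $u_i(p)=u_i(p_L)$. As $p_{jj}=(p_L)_{jj}+\lambda_j$ for $j<i$, the last condition says that $\lambda_1=\dots=\lambda_{i-1}=0$. Therefore $Y(L)\cap R_i=L-\{p_L\}$, which proves (b).
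\end{proof}

We turn to the upper bounds on the rates. In arguments of set functions we write unions by juxtaposition and omit the braces around singletons. Call a real function $h$ on sets of participants {\it admissible} for $\Gamma$ if it has these properties:
\begin{itemize}
\item $h(\emptyset)=0$.
\item Monotonicity: $h(A)\leq h(B)$ whenever $A\subseteq B$.
\item Submodularity: $h(A)+h(B)\geq h(A\cap B)+h(AB)$.
\item $+$-Submodularity: if $A,B\in\Gamma$ and $A\cap B\notin\Gamma$, then
\begin{equation*}
h(A)+h(B)\geq h(A\cap B)+h(AB)+1.
\end{equation*}
\end{itemize}
The normalized entropy $h(A)=H(A)/H(S)$ of any scheme for $\Gamma$ is admissible \cite{Csirmaz}. For admissible $h$, the quantity $h(A|B)=h(AB)-h(B)$ is nonnegative and does not increase when $B$ is enlarged.

\begin{la}\label{up}
Let $h$ be admissible for $\Lambda$ or for $\Omega$, and suppose that $h(x)\leq M$ for every participant $x$. Put $\delta=(1+(m+1)M)/q$. Then
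\begin{equation*}
\sum_{p\in P}h(p)\geq h(P)+tn(1-\delta).
\end{equation*}
\end{la}

\begin{proof}
Fix a linear order on $P$, and let
\begin{equation*}
Z_i(p)=\{p'\in Y_i(p):p'<p\},\qquad T_i=\sum_{p\in P}h(p|Z_i(p)).
\end{equation*}
Then $T_0=\sum_ph(p)$. Conditioning each pawn on all its predecessors shows that $T_t\geq h(P)$. It is therefore enough to prove that $T_{i-1}\geq T_i+n(1-\delta)$ for $1\leq i\leq t$.

Let $L$ be a line of level $i$, with members $p_1<\dots<p_q$. Put $K=K_L$ in the case of $\Lambda$, and $K=K_L\cup\{k\}$ in the case of $\Omega$. In either case $h(K)\leq(m+1)M$, and for $A\subseteq P$ the set $K\cup A$ is unqualified exactly when $A\subseteq X(L)$. Write $A_j=Z_{i-1}(p_j)$ and $B_j=Z_i(p_j)$, so that $A_j\subseteq B_j$.

By Lemma \ref{geometry}(a), the set $K\cup A_j$ is unqualified. It becomes qualified when any member of $L$ is added. For $j\geq2$ we also have $p_1\in B_j$, so $+$-submodularity gives
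\begin{equation}\label{gain}
h(p_j|A_j)\geq h(p_j|KA_j)\geq h(p_j|KA_jp_1)+1\geq h(p_j|KB_j)+1.
\end{equation}
For $j=1$ we have $h(p_1|A_1)\geq h(p_1|KB_1)$.

To remove $K$ from the conditions, we use the identity
\begin{equation*}
h(p_j|B_j)-h(p_j|KB_j)=h(K|B_j)-h(K|B_jp_j).
\end{equation*}
The $B_j$ are initial segments of the same set $Y(L)$, and $B_j\cup\{p_j\}\subseteq B_{j+1}$ for $j<q$. Hence $h(K|B_{j+1})\leq h(K|B_jp_j)$, and summing the identity yields
\begin{equation}\label{loss}
\sum_{j=1}^q\bigl(h(p_j|B_j)-h(p_j|KB_j)\bigr)\leq h(K|B_1)\leq(m+1)M.
\end{equation}
From (\ref{gain}) and (\ref{loss}) we obtain
\begin{equation*}
\sum_{j=1}^qh(p_j|A_j)-\sum_{j=1}^qh(p_j|B_j)\geq q-1-(m+1)M=q(1-\delta).
\end{equation*}
Summing over the $n/q$ lines of level $i$ completes the proof.
\end{proof}

The next lemma lets us apply this inequality to a dual structure.

\begin{la}\label{down}
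Let $h$ be the normalized entropy of a scheme for an access structure $\Gamma$ on $Q$. There is a function $h^*$, admissible for $\Gamma^*$, such that $h^*(x)\leq h(x)$ for all $x\in Q$ and
\begin{equation*}
h(A)\geq\sum_{x\in A}h^*(x)-h^*(A)\qquad\text{for all }A\subseteq Q.
\end{equation*}
\end{la}

\begin{proof}
Define
\begin{equation*}
h^*(A)=\sum_{x\in A}h(x)+h(S(Q-A))-h(SQ).
\end{equation*}
Clearly $h^*(\emptyset)=0$. Adding a new participant $x$ to $A$ raises the first term by $h(x)$ and lowers the second by an amount between $0$ and $h(x)$. So $h^*$ is monotone and $h^*(x)\leq h(x)$. The second term equals $h(Q-A)+1$ if $A\in\Gamma^*$, and $h(Q-A)$ otherwise. Both $A\mapsto h(S(Q-A))$ and $A\mapsto h(Q-A)$ are submodular. The former fact gives submodularity of $h^*$, and the latter gives $+$-submodularity for $\Gamma^*$. Finally,
\begin{equation*}
\sum_{x\in A}h^*(x)-h^*(A)\leq h(SQ)-h(S(Q-A))\leq h(A).\qedhere
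\end{equation*}
\end{proof}

\begin{thm}\label{upperbound}
We have
\begin{equation*}
\max\{\rho(\Lambda),\rho(\Lambda^*)\}\leq\frac{q+t(m+1)}{t(q-1)},\qquad
\rho(\Omega)\leq\frac{q+2t(m+1)}{2t(q-1)}.
\end{equation*}
\end{thm}

\begin{proof}
Let $h$ be the normalized entropy of a scheme for one of these structures. Let $M=\max_xh(x)$ be the reciprocal of its rate, and define $\delta$ as in Lemma \ref{up}. For $\Lambda$ we apply that lemma to $h$, and for $\Lambda^*$ we apply it to $h^*$. In both cases $M\geq t(1-\delta)$, which rearranges to the first bound.

Since $\Omega$ is self-dual, for a scheme for $\Omega$ the lemma applies to both $h$ and $h^*$. Together with Lemma \ref{down} it gives
\begin{equation*}
h(P)\geq\sum_{p\in P}h^*(p)-h^*(P)\geq tn(1-\delta)
\end{equation*}
and then
\begin{equation*}
nM\geq\sum_{p\in P}h(p)\geq h(P)+tn(1-\delta)\geq2tn(1-\delta).
\end{equation*}
This rearranges to the second bound.
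\end{proof}

Next we construct the schemes. Fix an integer $\ell\geq2$, and from now on take
\begin{equation*}
d=D+t+2,\qquad m=\ell d.
\end{equation*}
It is essential that $m$ does not depend on $q$. Let $E$ be a finite extension of $F$ of degree at least $D+1$, with more elements than there are councils. In a {\it linear} scheme the secret will be uniform in $E^\ell$, and each share will be a tuple of $E$-linear functions of the secret and of independent uniform elements of $E$. The {\it cost} of a participant is the length of this tuple divided by $\ell$. If all costs are at most $c$, the rate is at least $1/c$. All random choices below are uniform and independent.

The following fact is standard (see \cite{JM}).

\begin{la}\label{linear}
If a nontrivial access structure $\Gamma$ has a linear scheme, then $\Gamma^*$ and all nontrivial minors of $\Gamma$ have linear schemes in which no participant has a larger cost.
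\end{la}

\begin{proof}
The possible tuples of secret and shares form a linear code $C$. For $A\subseteq Q$, let $C_A\subseteq E^\ell$ be the space of secrets of the codewords that vanish on $A$. To be a scheme for $\Gamma$ means that $C_A=0$ for $A\in\Gamma$ and $C_A=E^\ell$ otherwise. A linear form in the secret vanishes on $C_A$ exactly when it agrees on $C$ with a linear form in the shares of $A$. Thus $(C^\perp)_{Q-A}=(C_A)^\perp$, and $C^\perp$ is a scheme for $\Gamma^*$. A scheme for $\Gamma\del x$ is obtained by discarding a share, and $\Gamma/x=(\Gamma^*\del x)^*$.
\end{proof}

Let $\Gamma$ be either $\Lambda$ or $\Lambda/z$ for a pawn $z$. A {\it pawn scheme} for $\Gamma$ takes a single value $v\in E$ and produces a share for every pawn of $\Gamma$ and a {\it message} for every line, all linear in $v$ and in random elements of $E$. Each message consists of at most $d$ field elements. For every line $L$ and every set $A$ of pawns, we require that the message of $L$ together with the shares of $A$ determines $v$ if $K_L\cup A\in\Gamma$, and has a distribution not depending on $v$ otherwise. Nothing is required when two messages are seen together.

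\begin{la}\label{councils}
If $\Gamma$ has a pawn scheme in which every pawn receives $c$ field elements, then it has a linear scheme in which every pawn has cost $c$ and every councillor has cost at most $2+1/\ell$.
\end{la}

\begin{proof}
Write the secret $s\in E^\ell$ as $s=s'+s''$ with $s'$ random, and distribute three kinds of shares.
\begin{enumerate}
\item[(i)] Share each coordinate of $s$ among the councils by Shamir's scheme \cite{Shamir} with threshold $2$. Every councillor receives a copy of the share of his council.
\item[(ii)] In each council separately, write $s''$ as a sum of $m$ vectors, any $m-1$ of which are uniform and independent, and give one to each member.
\item[(iii)] Run the pawn scheme on each coordinate of $s'$. The $\ell$ messages of a line $L$ contain at most $\ell d=m$ field elements in all. Distribute these among the members of $K_L$, at most one to each.
\end{enumerate}
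The costs are as stated. A set meeting two councils recovers $s$ from (i). Any other qualified set contains a council, and recovers $s''$ from (ii) and $s'$ from (iii).

An unqualified set meets at most one council, so its shares of kind (i) are independent of $s$ and of all its other shares. If it contains no whole council, its shares of kind (ii) have a distribution not depending on $s''$, so it learns at most $s'$. If it contains a council, its shares of kind (iii) have a distribution not depending on $s'$, so it learns at most $s''$. Each of $s'$ and $s''$ alone is independent of $s$.
\end{proof}

We will use two pawn schemes, $\Sigma_1$ and $\Sigma_2$, built from the same device. Let $V$ be an $E$-vector space of functions from $P$ to $E$. Choose a random $g\in V$ and give $g(p)$ to each pawn $p$. For a fixed $\phi\in V$, the function $g+v\phi$ is described by $\dim V$ field elements. Together with the share of a pawn at which $\phi$ is nonzero, it determines $v$. On the other hand, $g+v\phi$ is uniform in $V$ for every $v$, and it determines the shares of all pawns at which $\phi$ vanishes. Those pawns therefore learn nothing about $v$ from it.

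Let $V_0$ be the space of affine functions of the $D$ entries of a pawn, with coefficients in $E$. It has dimension $D+1$. Choose $\beta_0,\dots,\beta_D\in E$ linearly independent over $F$. For a line $L$ of level $i$, the affine subspace $Y(L)$ is the common zero set of $D-i$ affine functions $f_j\colon P\to F$. Hence
\begin{equation*}
\phi_L=\beta_1f_1+\dots+\beta_{D-i}f_{D-i}\in V_0
\end{equation*}
vanishes exactly on $Y(L)$.

\begin{la}\label{sigma1}
There is a pawn scheme $\Sigma_1$ for $\Lambda$ in which every pawn receives $t$ field elements.
\end{la}

\begin{proof}
Choose a random $g\in V_0$, and a random $c_L\in E$ for every line $L$ of level at least $2$. A pawn $p$ receives $g(p)$ and the values $c_L$ of the $t-1$ such lines through $p$.

If $L$ has level $1$, then $X(L)$ is empty. Its message is $g+v$, which is the device above with $\phi=1$. Any other line $L$ has the message
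\begin{equation*}
(g+v\phi_L,\ v+c_L),
\end{equation*}
of length $D+2\leq d$. A pawn outside $Y(L)$ obtains $v$ from the first part, and a pawn in $L$ obtains it from the second. The function $\phi_L$ vanishes on $X(L)$, and no pawn in $X(L)$ holds $c_L$, so these pawns together learn nothing.
\end{proof}

\begin{la}\label{sigma2}
For every pawn $z$ there is a pawn scheme $\Sigma_2$ for $\Lambda/z$ in which every pawn receives two field elements.
\end{la}

\begin{proof}
Let $\chi_1,\dots,\chi_t$ be the characteristic functions of the sets $R_1,\dots,R_t$ of Lemma \ref{geometry}(b). Let $V$ be the space spanned by $V_0$ and these functions, so that $\dim V\leq d-1$. Choose a random $g\in V$, and a random $c_p\in E$ for each pawn $p\neq z$. The pawn $p$ receives $g(p)$ and $c_p$.

If $z\notin X(L)$, then $K_L$ is qualified in $\Lambda/z$, and the message of $L$ is $v$ itself. If $z\in X(L)$, then for a set $A$ of pawns, $K_L\cup A$ is qualified in $\Lambda/z$ exactly when $A\not\subseteq X(L)$. Let $i$ be the level of $L$, and note that $p_L\neq z$ because $z\notin L$. The message of $L$ is
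\begin{equation*}
\bigl(g+v(\phi_L+\beta_0\chi_i),\ v+c_{p_L}\bigr).
\end{equation*}
By the choice of the $\beta_j$, the function $\phi_L+\beta_0\chi_i$ vanishes exactly on $Y(L)-R_i$. By Lemma \ref{geometry}(b), a pawn outside $X(L)$ either lies outside this set or equals $p_L$, and in either case obtains $v$. The pawns in $X(L)$ all lie in the zero set and do not hold $c_{p_L}$, so together they learn nothing.
\end{proof}

\begin{thm}\label{lowerbound}
Let $t\geq3$, $\ell\geq2$ and $m=\ell(D+t+2)$. The following hold for every prime $q$.
\begin{enumerate}
\item[(a)] Both $\Lambda$ and $\Lambda^*$ have rate at least $\frac1t$.
\item[(b)] For every participant $x$ of $\Lambda$, both $\Lambda/x$ and $\Lambda^*\del x$ have rate at least $\frac\ell{2\ell+1}$.
\item[(c)] The rate of $\Omega$ is at least $\frac1{2t}$, and every proper minor of $\Omega$ has rate at least $\frac1{t+2}$.
\end{enumerate}
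\end{thm}

\begin{proof}
Say that a structure has {\it costs $(a,b)$} if it has a linear scheme in which pawns have cost at most $a$ and councillors at most $b$. By Lemmas \ref{councils} and \ref{sigma1}, $\Lambda$ has costs $(t,2+1/\ell)$. By Lemma \ref{linear}, so do $\Lambda^*$ and every $\Lambda\del x$. This proves (a).

If $x$ is a pawn, Lemmas \ref{councils} and \ref{sigma2} show that $\Lambda/x$ has costs $(2,2+1/\ell)$. Suppose instead that $x\in K_L$. A set is qualified in $\Lambda/x$ exactly when it contains a councillor outside $K_L$, or contains $K_L-\{x\}$ and a pawn outside $X(L)$. Give the secret to every councillor outside $K_L$. Split it also into $m$ additive shares, give one to each member of $K_L-\{x\}$, and give the last to every pawn outside $X(L)$. This scheme has costs $(1,1)$. Thus $\Lambda/x$ has costs $(2,2+1/\ell)$ for every $x$, and so does its dual $\Lambda^*\del x$. This proves (b).

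To share a secret $s$ according to $\Omega$, give the king a random $y\in E^\ell$, share $s+y$ according to $\Lambda$, and share $s$ according to $\Lambda^*$. Qualified sets recover $s$. An unqualified set without the king learns at most $s+y$. An unqualified set with the king learns only $y$, because $\Lambda^*\subseteq\Lambda$. The king has cost $1$ and the other costs are $(2t,4+2/\ell)$. Since $4+2/\ell\leq5\leq t+2\leq2t$, we get $\rho(\Omega)\geq\frac1{2t}$.

For $x\neq k$, the same construction builds a scheme for $\Omega\del x$ from schemes for $\Lambda\del x$ and $\Lambda^*\del x$. Its costs are $(t+2,4+2/\ell)$, and the king again has cost $1$. By Lemma \ref{linear} the same holds for $\Omega/x=(\Omega\del x)^*$. Finally, $\Omega/k=\Lambda$ and $\Omega\del k=\Lambda^*$. So every minor obtained by removing one participant has a linear scheme with all costs at most $t+2$. Lemma \ref{linear} extends this to all nontrivial proper minors, which proves (c).
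\end{proof}

\begin{proof}[Proof of Theorems \ref{deletion} and \ref{minor}]
Choose $\ell\geq2$ with $\frac\ell{2\ell+1}>\frac12-\eps$, and let $m=\ell(D+t+2)$. As $q\to\infty$, the two bounds in Theorem \ref{upperbound} tend to $\frac1t$ and $\frac1{2t}$, while the bounds in Theorem \ref{lowerbound} do not change. For a sufficiently large prime $q$, the structure $\Delta=\Lambda^*$ therefore satisfies Theorem \ref{deletion}, the structure $\Lambda$ satisfies its version for contraction, and $\Omega$ satisfies Theorem \ref{minor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $0<r'<r$. We first put the schemes for the minors on a common secret space. Given a scheme of rate greater than $r'$ and a large integer $b$, choose $2^b$ sequences of $\nu$ possible secrets, all with the same empirical distribution. By the usual estimate for multinomial coefficients, this can be done with $\nu=(1+o(1))b/H(S)$ and with the empirical distribution tending to that of $S$, where entropy is measured in bits. Select one of the sequences uniformly, and share its terms independently, using the conditional distributions of the given scheme. This is again a perfect scheme. By subadditivity and concavity of entropy, the share of a participant $x$ has entropy at most $\nu(H(x)+o(1))$. Hence, for all large $b$, each nontrivial $\Gamma\del x$ and $\Gamma/x$ has a scheme with a uniform secret in $\mathbb Z_2^b$ and shares of entropy at most $b/r'$.

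Now fix $x$. Give $x$ a random $y\in\mathbb Z_2^b$, share $s+y$ according to $\Gamma/x$, and share $s$ according to $\Gamma\del x$. If $\{x\}$ is qualified, replace the first two steps by giving $s$ to $x$, and if $\Gamma\del x$ is empty, omit the last step. As in the construction for $\Omega$, this is a scheme for $\Gamma$. The share of $x$ has entropy at most $b$, and every other share has entropy at most $2b/r'$. Sharing $N$ independent secrets, one for each choice of $x$, gives rate at least
\begin{equation*}
\frac{Nb}{b+2(N-1)b/r'}=\frac{Nr'}{2N-2+r'}.
\end{equation*}
Letting $r'$ tend to $r$ completes the proof.
\end{proof}

Two questions remain open. We do not know whether the constant $\frac12$ in Theorem \ref{deletion} can be raised, and in particular whether the rate can be arbitrarily small when every single deletion has rate $1$. We also do not know whether $t+2$ in Theorem \ref{minor} can be lowered to $t$. By Theorem \ref{general} it cannot be lowered further than that.

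\section{Acknowledgments}

Several ingredients come from earlier work. Bounding $\sum_ph(p)-h(P)$ and $h(P)$ separately and adding the results follows the two lemmas behind the upper bound in \cite{MB}. Gaining almost one unit at each of several levels, as in Lemma \ref{up}, is the mechanism of the staircase bound of Csirmaz, Mat\'u\v s and Padr\'o \cite[Theorem 4.3]{CMP}, where all the pawns play the same role. Lemma \ref{down} is the usual duality of polymatroids. The device $g+v\phi$ is the standard conditional disclosure of a secret for a nonzero inner product (see \cite{GKW}). Theorem \ref{general} combines the construction of Benaloh and Leichter \cite{BL} with averaging over decompositions, as in Stinson \cite{Stinson}.

\end{document}
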